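# Beating Every Data Split in Multiple Model Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple model comparison asks which of $l$ candidate models fit a sample worse than the best one. For two candidates and large samples, Lim et al. showed that their full-sample test has approximately at least the true positive rate of their data-splitting test. Working in the same Gaussian model, we obtain comparisons for any number of candidates and any covariance. Our main result is a single deterministic test that controls the false positive rate and has the following property: if a split test with any split proportion misses a worse model with probability $\beta$, our test misses it with probability at most $C\beta^{1+\gamma}$. The constants $C$ and $\gamma>0$ depend only on the level and the split proportion. A second test extends the conclusion of Lim et al. to all $l$, with a sample size threshold that does not grow with $l$. We also show that their own test needs no sample size condition when $l=2$, and can lose to splitting when $l=3$.

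## 1 Introduction

Suppose that $l$ candidate models are scored by their estimated discrepancy from an observed sample, and that we wish to report those which are worse than the best. The scores are noisy and correlated, and the best model is unknown. A test therefore has to find a good reference model and compare the others with it, using one sample for both tasks.

Bounliphone et al. [3] gave a kernel test of relative fit for two models. Lim, Yamada, Schölkopf and Jitkrittum [11] treated general $l$ with two procedures. RelMulti selects the reference on one part of the sample and tests on the remaining proportion $\rho$. RelPSI uses the whole sample twice and corrects for selection with the polyhedral lemma [10]. Their main result [11, Theorem 4.1] is that, for $l=2$ and $\alpha\le 1/2$, the true positive rates satisfy $\mathrm{TPR}_{\rm RelPSI}\gtrapprox\mathrm{TPR}_{\rm RelMulti}$ when

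$$
n\gg\Big(\frac{\Phi^{-1}(1-\alpha/2)}{\delta(1-\sqrt\rho)}\Big)^2, \tag{1}
$$

where $\delta$ is the standardized gap between the two discrepancies.

With many models, splitting is much harder to beat, because it pays nothing for candidates that are never selected. Kim and Ramdas [9] proved that a split test attains the locally minimax separation rate in any dimension, improving on the guarantee of Zhang et al. [19]. For a given split, data carving [5] and unconditional procedures [6] do at least as well, but those results give no gain that is uniform in $l$. Guo and Shah [8] calibrate aggregates of many splits by subsampling. Shi and Barber [16] adapt full-sample inference to a small set of plausible winners. To our knowledge, no earlier test has been shown to improve the error exponent of splitting uniformly over the dimension, the means and the covariance.

In the present work we construct such a test, RelMix. It does not depend on $\rho$, and for every $\rho$ it raises the miss probability of the split test to a power greater than one (Theorem 4.1). The comparison covers RelMulti and both selection rules of [9], with arbitrary ties and unequal variances. In the Gaussian model, RelMix therefore inherits the separation rates of [9] and has a strictly better error exponent. A second test, RelScan, has at least the TPR of RelMulti under a condition of the form (1), for every $l$ (Theorem 4.2). For $l=2$ we remove condition (1) altogether (Proposition 4.3). Section 5 shows why a new test is needed when $l>2$.

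## 2 Background

**Kernel discrepancies.** Let $\mu_i$ be the squared Maximum Mean Discrepancy [7] or Kernel Stein Discrepancy [4, 12] between the $i$th model and the data distribution. Let $z_i$ be $\sqrt n$ times its U-statistic estimate. Under moment and non-degeneracy conditions, $z-\sqrt n\mu$ is asymptotically normal.

**The Gaussian model.** The performance analysis in [11] replaces $z$ by its normal approximation and the estimated covariance by its limit. We take this as our model:

$$
z\sim\mathcal N(\sqrt n\,\mu,\Sigma),\qquad \Sigma\succ0\text{ known}. \tag{2}
$$

All results are exact statements about (2), except Proposition 4.5, which returns to the kernel estimates. We write $q_\alpha=\Phi^{-1}(1-\alpha)$ and $H_k=\sum_{j\le k}1/j$. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|$.

**Gaussian inequalities.** We use three standard facts about independent standard normal vectors $W,W'$ of any dimension.

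- (G1) A 1-Lipschitz function of $W$ has variance at most 1 (the Poincaré inequality).
- (G2) If $\mathbb P(W\in B)\ge1/2$, then $\mathbb P(W+a\in B)\ge\Phi(-|a|)$ (the Neyman–Pearson lemma).
- (G3) For $b\in(0,1)$ and $r>1$, the $L^r$ norm of $\mathbb E[\psi(bW+\sqrt{1-b^2}\,W')\mid W]$ is at most the $L^{1+b^2(r-1)}$ norm of $\psi(W)$ (Nelson's hypercontractivity theorem [13]).

## 3 Proposal: model comparison without choosing a split

**Problem.** Let $\mathcal I_-=\arg\min_i\mu_i$ and let $\mathcal I_+$ be its complement. For each $i$, decide whether to declare that $i\in\mathcal I_+$ ("reject $i$").

As in [11], the false positive rate (FPR) and the true positive rate (TPR) are the averages of $\mathbb P(\text{reject }i)$ over $\mathcal I_-$ and $\mathcal I_+$. Statements about TPR assume $\mathcal I_+\neq\emptyset$. We write $\beta_i$ for the probability that $i$ is not rejected.

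Fix $i$, and put $Y=\Sigma^{-1/2}z\sim\mathcal N(m,I)$. For $j\ne i$, let

$$
\sigma_{ij}^2=\mathrm{Var}(z_i-z_j),\qquad a_j=\frac{\Sigma^{1/2}(e_i-e_j)}{\sigma_{ij}},\qquad d_j=\langle a_j,m\rangle=\frac{\sqrt n(\mu_i-\mu_j)}{\sigma_{ij}}.
$$

The $a_j$ are linearly independent unit vectors, and $i\in\mathcal I_-$ exactly when all $d_j\le0$.

### 3.1 Selecting a reference by data splitting

Splitting the sample gives independent vectors $U\sim\mathcal N(\sqrt{1-\rho}\,m,I)$ and $V\sim\mathcal N(\sqrt\rho\,m,I)$. Given positive weights $w_j$, let

$$
J(u)=\arg\max_{j\ne i}\,w_j\langle a_j,u\rangle .
$$

The *split test* at level $\alpha'$ rejects $i$ if $\langle a_{J(U)},V\rangle>q_{\alpha'}$. Its miss probability is

$$
\beta_i^{\rm Split}(\rho,\alpha')=\mathbb E\,\Phi\big(q_{\alpha'}-\sqrt\rho\,d_{J(U)}\big).
$$

The weights $w_j=\sigma_{ij}$ and $w_j=1$ give the plug-in and noise-adjusted tests of [9].

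RelMulti can reject $i$ only if its reference is not $i$, in which case the reference is $J(U)$ with $w_j=\sigma_{ij}$. It then applies the Benjamini–Yekutieli procedure [2], all of whose thresholds are at most $\alpha'/H_{l-1}$. Hence

$$
\beta_i^{\rm RelMulti}(\rho,\alpha')\ \ge\ \beta_i^{\rm Split}(\rho,\alpha'/H_{l-1}). \tag{3}
$$

### 3.2 RelMix: for improving the error exponent

A *schedule* is a pair of rationals $\theta=(s,t)$ with $0<s<t<1$ and $t\le2s$. Put

$$
b=\sqrt{s/t},\qquad \tau=\sqrt{1-b^2},\qquad v=b^2/\tau^2=s/(t-s)\ge1 .
$$

For $y\in\mathbb R$ and $W\sim\mathcal N(0,I)$, define the convex functions

$$
g_y(u)=\max_{j\ne i}\{\langle a_j,u\rangle-y/w_j\},\qquad G_y(x)=b^{-1}\,\mathbb E\,g_y(bx+\tau W).
$$

For each $k\in\mathbb R$, the equation $G_y(x)=k$ has a unique solution $y(x,k)$ (Lemma A.1). Differentiate in $x$ at fixed $y$, and then substitute $y=y(x,k)$, to define

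$$
h(x,k)=\nabla G_y(x),\qquad A(x,k)=\nabla^2G_y(x),\qquad S(x,k)=\langle x,h(x,k)\rangle-\operatorname{tr}A(x,k).
$$

The vector $h$ is a convex combination of the $a_j$, so it acts as a soft choice of reference. The statistic $S$ corrects the comparison with this reference by Stein's divergence term [17]. The offset $y$ lets us imitate an arbitrarily weighted selection rule with a 1-Lipschitz function.

Draw $\tilde W\sim\mathcal N(0,I)$ and $\omega\sim\mathrm{Unif}[0,1]$, independently of each other and of $Y$. As in [15], set

$$
X=\sqrt t\,Y+\sqrt{1-t}\,\tilde W,\qquad \tilde V=\sqrt{1-t}\,Y-\sqrt t\,\tilde W .
$$

These are independent, with laws $\mathcal N(\sqrt t\,m,I)$ and $\mathcal N(\sqrt{1-t}\,m,I)$. For integers $K,K'$ and $\eta\ge0$, let

$$
e^{(1)}_K=\tfrac12\exp\Big\{\frac{S(X,K+\omega)}{2\sqrt v}\Big\},\qquad
e^{(2)}_{K,K',\eta}=\exp\Big\{\big\langle\tilde V,\;h\big(X+\eta\,h(X,K+\omega),\,K'\big)\big\rangle-\tfrac12\Big\}.
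$$

The second statistic moves $X$ along the direction $h$, selects a reference again at the new point, and tests it on $\tilde V$.

Let $\pi(K,K',\eta)\propto(1+|K|+|K'|+\eta)^{-4}$ sum to one. Fix, once and for all, positive numbers $\pi_\theta$ that sum to one over the schedules. Define

$$
\mathcal E_\theta=\sum_{K,K',\eta}\pi(K,K',\eta)\,\frac{e^{(1)}_K+e^{(2)}_{K,K',\eta}}2,\qquad E_i=\sum_\theta\pi_\theta\,\mathbb E[\mathcal E_\theta\mid Y].
$$

**RelMix rejects $i$ if $E_i>1/\alpha$.** The auxiliary variables have been integrated out, so the test is a deterministic function of $z$. Averaging in this way is the usual method of merging e-values [18].

### 3.3 RelScan: for matching RelMulti at every split

Take $w_j=\sigma_{ij}$, and let $l_0(\alpha)$ be the integer fixed in Appendix A.3. If $l<l_0(\alpha)$, RelScan is the Bonferroni test, which rejects $i$ if $\max_j\langle a_j,Y\rangle>q_{\alpha/(l-1)}$.

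If $l\ge l_0(\alpha)$, put $q=q_{1/(2H_{l-1})}$, $r=2\sqrt{\log l}$ and $\Delta=1/(qr)$. Draw an independent $W\sim\mathcal N(0,I)$ and use the rotation of Maurey and Pisier [14]:

$$
U(\phi)=Y\cos\phi+W\sin\phi,\qquad V(\phi)=Y\sin\phi-W\cos\phi .
$$

This pair has the law of a split with $\rho=\sin^2\phi$. RelScan rejects $i$ if any of the following occurs:

1. $\langle a_{J(U(\phi))},V(\phi)\rangle>q$ for some $\phi\in[2\Delta,\pi/2]$;
2. $\max_j\langle a_j,Y\rangle>r$;
3. an independent coin with success probability $\alpha/2$ succeeds.

## 4 Performance analysis

Our tests run at level $\alpha\in(0,1)$. In the two theorems, the competing test may run at any level $\alpha'\in(0,1/2]$, even one larger than $\alpha$.

**Theorem 4.1 (TPR of RelMix).** *Let $\rho\in(0,1)$ and*

$$
0<\gamma<\gamma(\rho):=\frac{\rho^2(1-\rho)}{1+\rho-\rho^2}.
$$

*There is a constant $C=C(\alpha,\rho,\gamma)$ such that, for all $l\ge2$, $n$, $\mu$, $\Sigma\succ0$, weights $w$ and indices $i$,*

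$$
\beta_i^{\rm RelMix}\ \le\ C\,\beta_i^{\rm Split}(\rho,\alpha')^{1+\gamma}. \tag{4}
$$

*In particular, with $w_j=\sigma_{ij}$ and $\bar\beta=\max_{i\in\mathcal I_+}\beta_i^{\rm RelMulti}$,*

$$
1-\mathrm{TPR}_{\rm RelMix}\ \le\ C\bar\beta^{\gamma}\,\big(1-\mathrm{TPR}_{\rm RelMulti}\big).
$$

The proof is in Appendix B. RelMix thus has a strictly higher TPR as soon as $\bar\beta<C^{-1/\gamma}$. This threshold involves neither the number of models nor their configuration. For the half split, $\gamma(1/2)=1/10$. No test can satisfy (4) with $\gamma>1/\rho-1$ (Example 3), so $\gamma(\rho)$ is optimal to first order as $\rho\to1$.

The next theorem also covers problems on which RelMulti has only moderate power.

**Theorem 4.2 (TPR of RelScan).** *Let $\delta=\min_{i\in\mathcal I_+}\max_{j\ne i}(\mu_i-\mu_j)/\sigma_{ij}$. There is a constant $Q_\alpha$, depending only on $\alpha$, such that for all $l\ge2$, $\mu$, $\Sigma\succ0$ and $\rho\in(0,1)$,*

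$$
\mathrm{TPR}_{\rm RelScan}\ge\mathrm{TPR}_{\rm RelMulti}\qquad\text{whenever}\qquad n\ge\Big(\frac{Q_\alpha}{\delta(1-\sqrt\rho)}\Big)^2 .
$$

*If $l\ge l_0(\alpha)$, the inequality holds for every $n$.*

**Proposition 4.3 (Two models).** *Let $l=2$ and $\mu_1\neq\mu_2$, and run RelPSI and RelMulti at the same level. Then $\mathrm{TPR}_{\rm RelPSI}>\mathrm{TPR}_{\rm RelMulti}$ for all $n$ and all $\alpha,\rho\in(0,1)$.*

Both are proved in Appendix C. The gains come with the required error control, proved in Appendix A.

**Lemma 4.4 (FPR control).** *RelMix and RelScan reject each $i\in\mathcal I_-$ with probability at most $\alpha$. Hence $\mathrm{FPR}\le\alpha$.*

Running both at level $\alpha/2$ and rejecting when either does gives one test with the guarantees of both theorems. Our last result, proved in Appendix D, concerns estimated discrepancies.

**Proposition 4.5 (Kernel estimates).** *Fix $l$. Suppose $z-\sqrt n\mu_n\xrightarrow{d}\mathcal N(0,\Sigma)$ and $\hat\Sigma\xrightarrow{p}\Sigma\succ0$. Run RelMix with $\hat\Sigma$, using $w_j=\hat\sigma_{ij}$ or $w_j=1$. If $\mu_n$ is constant, then $\limsup\mathrm{FPR}\le\alpha$. If all $\sqrt n(\mu_{n,i}-\mu_{n,j})$ converge, then $\limsup\beta_i^{\rm RelMix}$ is at most the right side of (4) for the limiting Gaussian problem.*

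*Remark.* Uniformity in $l$ is proved for model (2), and we do not claim it for non-Gaussian U-statistics. The constants $C$, $Q_\alpha$ and $l_0(\alpha)$ given by the proofs are very large, so the theorems do not predict performance in small problems. Our tests control the FPR. We make no claim about the selective type-I error or the false discovery rate.

## 5 Examples

**1. RelPSI can lose with three models.** Poor power of conditional tests near ties is known [1], and Lim et al. observed RelPSI losing in a simulation with tied models. The loss persists for all large $n$.

Take $\Sigma=I$ and $\mu=(1,1,2)$. Put $T=z_3-\min(z_1,z_2)$ and $g=|z_1-z_2|$. When $T>0$, RelPSI refers $T$ to $\mathcal N(0,2)$ truncated to $[\max(0,T-2g),\infty)$. The standard normal hazard rate at $x\ge0$ is at most $x+1$, so the p-value is at least $\exp\{-g(T+\sqrt2)\}$. Model 3 is therefore missed whenever $T\le2\sqrt n$ and $g<\log(1/\alpha)/(2\sqrt n+\sqrt2)$. This event has probability of order $n^{-1/2}$. RelMulti rejects model 3 whenever it is not selected and its p-value is at most $\alpha/3$, and this fails with exponentially small probability.

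**2. Bonferroni does not satisfy (4).** Take $\Sigma=I$, give one competitor $d_j=d$, and send all other $d_j$ to $-\infty$. The split test has limiting miss probability $\Phi(q_{\alpha'}-\sqrt\rho\,d)$, which is arbitrarily small for large $d$. That of the Bonferroni test is $\Phi(q_{\alpha/(l-1)}-d)$, which tends to one as $l\to\infty$.

**3. A limit on the exponent.** For $l=2$, every level-$\alpha$ test has miss probability at least $\Phi(q_\alpha-d)$, while the split test has $\Phi(q_{\alpha'}-\sqrt\rho\,d)$. Letting $d\to\infty$ shows that (4) forces $1+\gamma\le1/\rho$. The ratio $\gamma(\rho)/(1/\rho-1)=\rho^3/(1+\rho-\rho^2)$ tends to one as $\rho\to1$. We do not know the best exponent at fixed $\rho$.

# Supplementary

## A Change of variables and FPR proof

### A.1 Two lemmas

Fix a schedule.

**Lemma A.1.** *$G_y(x)$ is smooth in $(x,y)$ and convex in $x$. For each $x$, the map $y\mapsto G_y(x)$ is a bijection of $\mathbb R$ with negative derivative. The gradient $\nabla G_y$ is a convex combination of the $a_j$, and*

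$$
|\nabla G_y|^2+\|\nabla^2G_y\|^2/v\le1. \tag{5}
$$

*Proof.* By linear independence there is a vector $u_0$ with $\langle a_j,u_0\rangle=1/w_j$ for all $j$. Then $G_y(x)=G_0(x-yu_0/b)$. The function $G_0$ is a Gaussian convolution of a convex Lipschitz function, which gives smoothness and convexity.

Let $j^*$ be the almost surely unique maximizer in $g_y(bx+\tau W)$. Differentiating under the expectation, and then differentiating the Gaussian kernel, gives

$$
\partial_yG_y=-b^{-1}\mathbb E[1/w_{j^*}],\qquad \nabla G_y=\mathbb E\,a_{j^*},\qquad\nabla^2G_y=\sqrt v\;\mathbb E[a_{j^*}W^\top].
$$

The first derivative is negative and bounded away from zero. The variables $1,W_1,\dots,W_l$ are orthonormal and $|a_{j^*}|=1$. Applying Bessel's inequality to each coordinate of $a_{j^*}$ and summing gives (5). ∎

Write $S_0(x,k)=S(x,k)-\sqrt t\,\langle m,h(x,k)\rangle$ for the noise part of $S$. At fixed $y$, the next lemma is the classical change of variables under a monotone shift (see [20]). Averaging over $\omega$ allows $y$ to depend on $x$, at a cost that does not involve the weights.

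**Lemma A.2.** *Let $K\in\mathbb Z$, let $\eta\ge-1/(2\sqrt v)$ be real, and let $\psi\ge0$ be measurable. Put $\iota=1$ if $\eta\ge0$ and $\iota=2$ otherwise. With $h,A,S_0$ evaluated at $(X,K+\omega)$,*

$$
\mathbb E\Big[\psi(X+\eta h)\exp\Big\{-\eta S_0-\frac{\eta^2}2\big(|h|^2+\iota\|A\|^2\big)\Big\}\Big]\le\Big(1+\frac{|\eta|}2\Big)\,\mathbb E\,\psi(X).
$$

*Proof.* The case $\eta=0$ is trivial, so let $\eta\ne0$. Fix $y$. Write $h_y=\nabla G_y$, $A_y=\nabla^2G_y$ and $T_y(x)=x+\eta h_y(x)$. By convexity and (5), $0\preceq A_y\preceq\sqrt v\,I$, so $I+\eta A_y\succeq I/2$. Thus $T_y$ is the gradient of a smooth strongly convex function, and is a diffeomorphism of $\mathbb R^l$.

We have $\log(1+u)\ge u-u^2/2$ for $u\ge0$, and $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. Apply these to the eigenvalues of $\eta A_y$. If $f_X$ is the density of $X$, we obtain

$$
f_X(T_yx)\det(I+\eta A_y)\ge f_X(x)\exp\Big\{-\eta\big(\langle x-\sqrt t\,m,h_y\rangle-\operatorname{tr}A_y\big)-\frac{\eta^2}2\big(|h_y|^2+\iota\|A_y\|^2\big)\Big\}.
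$$

For each $x$, substitute $K+\omega=G_y(x)$. The expectation in the lemma is then at most

$$
\iint\psi(T_yx)\,f_X(T_yx)\det(I+\eta A_y(x))\,|\partial_yG_y(x)|\,\mathbf 1\{G_y(x)\in[K,K+1]\}\,dx\,dy. \tag{6}
$$

For $x=T_y^{-1}x'$, define

$$
M_y(x')=G_y(x)+\frac{|x'-x|^2}{2\eta}=G_y(x)+\frac\eta2|h_y(x)|^2 .
$$

The point $T_y^{-1}x'$ is smooth in $y$, and the middle expression is stationary in $x$ at that point. Therefore $\partial_yM_y(x')=(\partial_yG_y)(x)<0$. Moreover, $G_y(x)\in[K,K+1]$ implies that $M_y(x')$ lies in a fixed interval $I_\eta$ of length $1+|\eta|/2$. Changing variables from $x$ to $x'$ bounds (6) by

$$
\int\psi(x')f_X(x')\int|\partial_yM_y(x')|\,\mathbf 1\{M_y(x')\in I_\eta\}\,dy\,dx'.
$$

Since $M_y(x')$ is monotone in $y$, the inner integral is at most $1+|\eta|/2$. ∎

### A.2 Proof of Lemma 4.4 for RelMix

If $i\in\mathcal I_-$, then $\langle m,h\rangle\le0$ everywhere, so $S\le S_0$. Apply Lemma A.2 with $\psi=1$ and $\eta=-1/(2\sqrt v)$. By (5), $|h|^2+2\|A\|^2\le2v$. Hence

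$$
\mathbb E\,e^{(1)}_K\le\tfrac12\cdot\tfrac54\,e^{1/4}<1 .
$$

The vector paired with $\tilde V$ in $e^{(2)}$ is independent of $\tilde V$, has norm at most one, and has nonpositive inner product with $m$. So $\mathbb E\,e^{(2)}_{K,K',\eta}\le1$. It follows that $\mathbb E\,E_i\le1$, and Markov's inequality gives $\mathbb P(E_i\ge1/\alpha)\le\alpha$. ∎

### A.3 Proof of Lemma 4.4 for RelScan

The Bonferroni case is a union bound. For the other case, assume $l$ is large enough that $q\ge2$ and $r\ge2$, and let $i\in\mathcal I_-$.

Outside an event of probability at most $le^{-r^2/2}=1/l$, we have $\langle a_j,Y-m\rangle^2+\langle a_j,W\rangle^2\le r^2$ for all $j$. Since $d_j\le0$, this gives $\langle a_j,U(\phi)\rangle\le r$ for all $j$ and all $\phi\in[0,\pi/2]$. In particular, event 2 does not occur.

Suppose that event 1 occurs at $\phi$. Write $J=J(U(\phi))$, $U_j=\langle a_j,U(\phi)\rangle$ and $V_j=\langle a_j,V(\phi)\rangle$. Choose $\phi'=\phi-u$ on the grid $(\Delta/q^2)\mathbb Z$ with $\Delta\le u\le\Delta(1+q^{-2})$. Then $\phi'\in[0,\pi/2]$. Let $k$ maximize $w_k(\langle a_k,U(\phi')\rangle-q\sin\Delta)$. Since $U(\phi')=U(\phi)\cos u+V(\phi)\sin u$,

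$$
\begin{aligned}
w_k(U_k\cos u+V_k\sin u-q\sin\Delta)&\ge w_J(U_J\cos u+V_J\sin u-q\sin\Delta)\\
&\ge w_JU_J\cos u\ \ge\ w_kU_k\cos u .
\end{aligned}
$$

Hence $V_k\ge q\sin\Delta/\sin u\ge q\Delta/u\ge q-1/q$. It follows that

$$
\langle a_k,V(\phi')\rangle=V_k\cos u-U_k\sin u\ge(1-2\Delta^2)(q-1/q)-2\Delta r\ge q-4/q .
$$

At a fixed grid point, $k$ is a function of $U(\phi')$, which is independent of $V(\phi')$. The last inequality therefore has probability at most $\Phi(4/q-q)$. By Mills' ratio, this is at most an absolute constant times $\Phi(-q)=1/(2H_{l-1})$. There are $O(q^3r)$ grid points, so events 1 and 2 together have probability at most

$$
\frac1l+O\Big(\frac{q^3r}{H_{l-1}}\Big)=O\Big(\frac{(\log\log l)^{3/2}}{\sqrt{\log l}}\Big),
$$

with absolute constants. Choose $l_0(\alpha)$ so that, for all $l\ge l_0(\alpha)$, we have $q,r\ge2$ and both this bound and $\Phi(4/q-q)$ are at most $\alpha/2$. Adding the coin gives a total of at most $\alpha$. ∎

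## B Performance analysis of RelMix

We prove Theorem 4.1. If RelMix misses although the reference is good, then $S_0$ is very negative. Lemma A.2 then shows that moving $X$ along $h$ leads to a much more likely set of points. Either the reference selected there is poor, which is rare when the split test is powerful, or it is good and $e^{(2)}$ can use it.

### B.1 Quality of the soft reference

Fix a schedule with $s>1-\rho$, and put $\varepsilon=\sqrt s-\sqrt{1-\rho}$. For the analysis only, define

$$
U_x=bx+\tau W-\varepsilon m,
$$

with $W$ independent of everything else. Then $U_X\sim\mathcal N(\sqrt{1-\rho}\,m,I)$, which is the law of the split test's selection data. Let $\lambda(x)$ be the lower median of $d_{J(U_x)}$. For an integer $p$, put $K_p=\lfloor(\varepsilon p-2)/b\rfloor-1$.

**Lemma B.1.** *If $\lambda(x)\ge p$ and $k\in[K_p,K_p+1]$, then $\langle m,h(x,k)\rangle\ge p-6/\varepsilon$.*

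*Proof.* Note that $\varepsilon p-4\le bk\le\varepsilon p-2$. Let $f(u)=\max_jw_j\langle a_j,u\rangle$. The law of $f(U_x)$ is continuous, so we can choose $y^*$ with $\mathbb P(f(U_x)\le y^*)=1/4$. On that event, $g_{y^*}(U_x)\le0$.

With probability at least $1/4$, both $f(U_x)\ge y^*$ and $d_{J(U_x)}\ge p$ hold. Evaluating the maximum at the index $J(U_x)$ then gives $g_{y^*}(U_x+\varepsilon m)\ge\varepsilon p$.

Both $g_{y^*}(U_x)$ and $g_{y^*}(U_x+\varepsilon m)$ are 1-Lipschitz in $W$. By (G1) and Chebyshev's inequality,

$$
\mathbb E\,g_{y^*}(U_x)\le2,\qquad bG_{y^*}(x)=\mathbb E\,g_{y^*}(U_x+\varepsilon m)\ge\varepsilon p-2\ge bk .
$$

The second inequality shows that $y:=y(x,k)\ge y^*$. Monotonicity in $y$ and convexity in $x$ now give

$$
2\ge\mathbb E\,g_y(U_x)=bG_y(x-\varepsilon m/b)\ge bk-\varepsilon\langle m,h(x,k)\rangle .
$$

The claim follows from $bk\ge\varepsilon p-4$. ∎

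### B.2 Choice of schedule

For $0\le\xi_1\le\xi_2\le1/\rho$ and a parameter $\kappa>0$, define

$$
F_1=1-\rho\xi_1+(t-s)\xi_1+(1-t)\xi_2,\qquad F_2=\frac ts(t-s)\xi_1+\kappa(1-\rho\xi_2)+(1-t)\xi_2 .
$$

At $(s,t,\kappa)=(1-\rho,\,1-\rho^2,\,1+\rho)$, where $\kappa=t/s<2$, we have

$$
F_1=1+\rho^2(\xi_2-\xi_1),\qquad F_2=1+\rho-\rho^3\xi_2-\rho(1-\rho^2)(\xi_2-\xi_1).
$$

Using $\xi_2\le1/\rho$, we get

$$
\max(F_1,F_2)\ge\frac{(1-\rho^2)F_1+\rho F_2}{1+\rho-\rho^2}\ge\frac{1+\rho-\rho^3}{1+\rho-\rho^2}=1+\gamma(\rho).
$$

Let $\gamma'=(\gamma+\gamma(\rho))/2$. By continuity and compactness, there are a schedule $\theta=(s,t)$ with $s>1-\rho$ and a number $\kappa\in(0,t/s)$ such that

$$
\max(F_1,F_2)\ge1+\gamma'\qquad\text{for all }0\le\xi_1\le\xi_2\le1/\rho. \tag{7}
$$

Fix them. They depend only on $\rho$ and $\gamma$. Below, constants in $O(\cdot)$ depend only on $\alpha,\rho,\gamma$.

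### B.3 Proof of Theorem 4.1

Since $\beta_i^{\rm Split}$ decreases in $\alpha'$, we may take $\alpha'=1/2$. Define $L>0$ by

$$
e^{-L^2/2}=\beta_i^{\rm Split}(\rho,1/2)=\mathbb E\,\Phi\big(-\sqrt\rho\,d_{J(U_X)}\big).
$$

By enlarging $C$, we may assume $L\ge2$.

**Step 1: poor references are rare.** Put $\bar p=\lfloor L/\sqrt\rho\rfloor$ and $\Lambda(x)=\min\{\bar p,\max(0,\lfloor\lambda(x)\rfloor)\}$. Let $B_p=\{u:d_{J(u)}\le p+1\}$ for $0\le p<\bar p$, and let $B_{\bar p}=\mathbb R^l$. By the definition of the median,

$$
\Lambda(x)=p\quad\Longrightarrow\quad\mathbb P(U_x\in B_p)\ge1/2. \tag{8}
$$

For $p<\bar p$ we have $\mathbb P(U_X\in B_p)\,\Phi(-\sqrt\rho(p+1))\le e^{-L^2/2}$. Also $L^2-\rho\bar p^2=O(L)$. Hence, for all $0\le p\le\bar p$,

$$
\mathbb P(U_X\in B_p)\le\exp\{-\tfrac12(L^2-\rho p^2)+O(L)\}. \tag{9}
$$

The centred versions of $X$ and $U_X$ are standard normal with correlation $b$. Since $\kappa<1/b^2$, we can choose $r_0>1$ with $r_0/(1+b^2(r_0-1))\ge\kappa$. By (8), Markov's inequality and (G3),

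$$
\mathbb P(\Lambda(X)=p)\le2^{r_0}\,\mathbb P(U_X\in B_p)^\kappa\le\exp\{-\tfrac\kappa2(L^2-\rho p^2)+O(L)\}. \tag{10}
$$

**Step 2: decomposing a miss.** Let $\mathcal A=\{\mathcal E_\theta\le2/(\alpha\pi_\theta)\}$. If $E_i\le1/\alpha$, then $\mathbb P(\mathcal A\mid Y)\ge1/2$ by Markov's inequality. So $\beta_i^{\rm RelMix}\le2\,\mathbb P(\mathcal A)$.

Put $\eta_p=\lfloor\sqrt t\,p/v\rfloor$ and $h_p=h(X,K_p+\omega)$. For $p\le\bar p$, the indices $K_p$ and $\eta_p$ are $O(L)$, so the corresponding mixture weights are at least a constant times $L^{-4}$. Consequently there is a deterministic $\zeta=O(\log L)$, $\zeta\ge0$, such that on $\mathcal A$,

$$
S(X,K_p+\omega)\le\zeta,\qquad\langle\tilde V,h(X+\eta h_p,K_{p'})\rangle\le\zeta, \tag{11}
$$

for all $0\le p,p'\le\bar p$ and $\eta\in\{0,\eta_p\}$. Thus $\mathcal A$ is covered by the $(\bar p+1)^2$ events

$$
\mathcal D_{p,p'}=\{\Lambda(X)=p,\ \ \Lambda(X+\eta_ph_p)=p',\ \ S(X,K_p+\omega)\le\zeta\},
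$$

which depend only on $(X,\omega)$. Fix one of them, call it $\mathcal D$, and put $p^*=\max(p,p')$.

Suppose $p^*\ge1$. By Lemma B.1, on $\mathcal D$ the vector $h(X,K_p)$ (if $p^*=p$) or $h(X+\eta_ph_p,K_{p'})$ (otherwise) has inner product at least $p^*-6/\varepsilon$ with $m$. This vector has norm at most one, and $\tilde V$ is independent of $(X,\omega)$. The second inequality in (11) and the normal tail bound give

$$
\mathbb P(\mathcal A\cap\mathcal D)\le\mathbb P(\mathcal D)\exp\{-\tfrac12(1-t)p^{*2}+O(L\log L)\}. \tag{12}
$$

This is trivially true when $p^*=0$. Lemma B.1 also shows that on $\mathcal D$, for every real $\eta\in[0,p]$,

$$
-\eta\,S_0(X,K_p+\omega)\ge\eta\sqrt t\,p-O(L\log L). \tag{13}
$$

When $p=0$, this holds because $\eta=0$.

**Step 3: first bound on $\mathbb P(\mathcal D)$.** Apply Lemma A.2 with $K=K_p$, $\psi(x)=\mathbb P(U_x\in B_p)$ and $\eta=\sqrt t\,p/(1+v)$. Replacing $x$ by $x+\eta h_p$ in $U_x$ amounts to shifting $W$ by $\sqrt v\,\eta h_p$. By (8) and (G2), on $\mathcal D$,

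$$
\psi(X+\eta h_p)\ge\Phi(-\sqrt v\,\eta|h_p|)\ge\exp\{-\tfrac12v\eta^2|h_p|^2-O(\log L)\}.
$$

By (5), $(1+v)|h_p|^2+\|A\|^2\le1+v$. Restrict the expectation in Lemma A.2 to $\mathcal D$ and use (13):

$$
\mathbb P(\mathcal D)\exp\{\eta\sqrt t\,p-\tfrac12(1+v)\eta^2-O(L\log L)\}\le(1+\eta/2)\,\mathbb P(U_X\in B_p).
$$

Since $t/(1+v)=t-s$, inequality (9) gives

$$
\mathbb P(\mathcal D)\le\exp\{-\tfrac12[L^2-\rho p^2+(t-s)p^2]+O(L\log L)\}. \tag{14}
$$

**Step 4: second bound on $\mathbb P(\mathcal D)$.** Apply Lemma A.2 with $K=K_p$, $\psi=\mathbf 1\{\Lambda=p'\}$ and $\eta=\eta_p$. On $\mathcal D$ we have $\psi(X+\eta_ph_p)=1$. By (5) and $v\ge1$, we have $|h_p|^2+\|A\|^2\le v$. Therefore

$$
\mathbb P(\mathcal D)\exp\{\eta_p\sqrt t\,p-\tfrac12v\eta_p^2-O(L\log L)\}\le(1+\eta_p/2)\,\mathbb P(\Lambda(X)=p').
$$

Here $\eta_p\sqrt t\,p-v\eta_p^2/2\ge tp^2/(2v)-v/2$, and $t/v=(t/s)(t-s)$. Using (10) and $p'\le p^*$,

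$$
\mathbb P(\mathcal D)\le\exp\{-\tfrac12[\tfrac ts(t-s)p^2+\kappa(L^2-\rho p^{*2})]+O(L\log L)\}. \tag{15}
$$

**Step 5: conclusion.** Set $\xi_1=p^2/L^2$ and $\xi_2=p^{*2}/L^2$, so that $0\le\xi_1\le\xi_2\le1/\rho$. Combining (12), (14) and (15),

$$
\mathbb P(\mathcal A\cap\mathcal D)\le\exp\{-\tfrac12L^2\max(F_1,F_2)+O(L\log L)\}.
$$

Apply (7) and sum over the $O(L^2)$ pairs $(p,p')$. Since $\gamma'>\gamma$,

$$
\beta_i^{\rm RelMix}\le\exp\{-\tfrac12(1+\gamma')L^2+O(L\log L)\}\le C\,e^{-(1+\gamma)L^2/2}.
$$

This is (4). By (3), it implies $\beta_i^{\rm RelMix}\le C\bar\beta^\gamma\beta_i^{\rm RelMulti}$ for each $i\in\mathcal I_+$. Averaging over $\mathcal I_+$ gives the TPR inequality. ∎

## C Performance analysis of RelScan and RelPSI

**Proof of Theorem 4.2.** Fix $i\in\mathcal I_+$ and put $d^*=\max_jd_j\ge\sqrt n\,\delta$. We compare the probabilities of rejecting $i$.

Suppose $l<l_0(\alpha)$, and set $Q_\alpha=q_{\alpha/l_0(\alpha)}$. RelScan rejects with probability at least $\Phi(d^*-Q_\alpha)$, and RelMulti with probability at most $\Phi(\sqrt\rho\,d^*)$. The condition on $n$ gives $d^*-Q_\alpha\ge\sqrt\rho\,d^*$.

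Suppose $l\ge l_0(\alpha)$, and write $\rho=\sin^2\phi$ with $\phi\in(0,\pi/2)$. By (3) and $\alpha'\le1/2$, it suffices to match the split test with threshold $q$. If $\phi\ge2\Delta$, event 1 contains the rejection event of that test. If $\phi<2\Delta$, that test has power at most $\Phi(2\Delta d^*-q)$, and there are two cases.

- If $d^*\le2r$, this power is at most $\Phi(4/q-q)\le\alpha/2$, which the coin matches.
- If $d^*>2r$, event 2 has probability at least $\Phi(d^*/2)$. This suffices because $\Delta\le1/4$. ∎

**Proof of Proposition 4.3.** The argument uses sufficiency, as in [5]. Let $i$ be the worse model, and let $a$ and $d>0$ belong to its only competitor. Represent $Y$ as $\sqrt{1-\rho}\,U+\sqrt\rho\,V$. The rejection regions of RelPSI and RelMulti are, respectively,

$$
\{\langle a,Y\rangle>q_{\alpha/2}\}\qquad\text{and}\qquad\{\langle a,U\rangle>0,\ \langle a,V\rangle>q_\alpha\}.
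$$

Both have probability $\alpha/2$ at $d=0$. The likelihood ratio of $(\langle a,U\rangle,\langle a,V\rangle)$ for $d$ against $0$ is strictly increasing in $\langle a,Y\rangle$. The two regions differ on a set of positive measure, so the first has strictly larger probability by the Neyman–Pearson lemma. ∎

## D Estimated discrepancies

**Proof of Proposition 4.5.** The statistic $E_i$ depends only on the contrasts $x_j=\langle a_j,Y\rangle$, the Gram matrix $\Gamma=(\langle a_j,a_k\rangle)$ and the weights $w$. Write $h=\sum_j\nu_ja_j$, where $\nu_j=\mathbb P(j^*=j)$ in the notation of Lemma A.1.

Since $\operatorname{tr}A\ge0$, we have $S\le\max_j\langle a_j,X\rangle$. Also $\langle\tilde V,h\rangle\le\max_j\langle a_j,\tilde V\rangle$. So every $e^{(1)}$ and $e^{(2)}$, for every schedule, is at most

$$
\exp\{\max(0,\max_jx_j)+|\tilde W|\}.
$$

By the formulas in Lemma A.1, each is continuous in $(x,\Gamma,w)$ for $\Gamma\succ0$. Dominated convergence shows that $E_i$ is continuous.

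If the scaled mean differences converge, $E_i$ therefore converges in law to its Gaussian counterpart. The portmanteau theorem for the closed set $\{E_i\le1/\alpha\}$ gives the second claim.

Now let $\mu$ be fixed and $i\in\mathcal I_-$. By Skorokhod's representation, we may assume that $z-\sqrt n\mu$ and $\hat\Sigma$ converge almost surely. The contrasts with $j\in\mathcal I_-$ converge, and the others tend to $-\infty$ at rate $\sqrt n$.

If $\mathcal I_-=\{i\}$, the bounds above on $S$ and $\langle\tilde V,h\rangle$ give $E_i\to0$. Otherwise, fix a term of the mixture and $(\tilde W,\omega)$. The shifts $\eta h$ and the solutions $y$ stay bounded. Hence $\nu_j$ is exponentially small in $n$ for $j\in\mathcal I_+$, and these indices contribute nothing in the limit to $G_y$, $h$, $A$, $\langle X,h\rangle$ or $\langle\tilde V,h\rangle$. By dominated convergence, $E_i$ tends to the statistic of the Gaussian problem that contains only the models in $\mathcal I_-$. This limit has mean at most one by Appendix A.2. The portmanteau theorem for $\{E_i\ge1/\alpha\}$ and Markov's inequality give the first claim. ∎
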